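# On minimax estimation of additive partial correlation operators and dense nonparametric graphical models

Claude

*Autonomous unpublished manuscript*

## Summary

The additive conditional covariance and additive partial correlation operators determine the edges of an additive semigraphoid model. Lee et al. (2016) estimated them consistently for a fixed number $p$ of nodes and left the case of growing $p$ open. We find their minimax rates when $p$ grows with the sample size $n$ and no sparsity is assumed. For a Sobolev kernel of order $a$ and well-conditioned distributions, the two rates are $n^{-1/2}$ and $n^{-a/(2a+2)}$ up to about $n^{1-1/(4a)}$ and $n^{1-1/(4a+4)}$ nodes, respectively. Beyond these dimensions, and up to $p=n$, both are $(p/n)^{2a}$ times a factor whose logarithm has exact order $-(\log n)^{1/2}$. Uniformly consistent estimation of the operators, and detection of all edges of non-vanishing strength without false edges, are possible if and only if $p\le n^{1+o(1)}$. A cross-fitted gradient estimator attains these rates in polynomial time.

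*Some key words*: Additive conditional independence; Cross-fitting; Graphical model; Minimax rate; Partial correlation; Reproducing kernel.

## 1. Introduction

We determine how accurately the additive partial correlation operator can be estimated in a large graph, and how large the graph can be before estimation becomes impossible.

Let $X=(X_1,\ldots,X_p)^{\rm T}$ be a random vector, of which we observe $n$ independent copies. For a pair of nodes write $(U,V,W)=(X_i,X_j,X_{-(i,j)})$. In the additive semigraphoid model of Li et al. (2014), the pair is absent from the edge set $\mathcal E$ when all functions of $U$ and of $V$ become uncorrelated after additive regression on $W$. Lee et al. (2016) showed that this is equivalent to the vanishing of the additive conditional covariance operator $\Sigma_{UV|W}$, or of its normalized version, the additive partial correlation operator $\Theta_{UV|W}$. For fixed $p$, their Theorems 3–5 give a rate of at best $n^{-1/6}$ for the first operator, consistency for the second, and consistency of the thresholded graph. They conjectured that consistency extends to growing $p$.

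Several later papers allow $p$ to grow. Li & Solea (2018) and Lin et al. (2026) threshold additive precision operators for functional and distributional data, the latter with polynomial growth of $p$. Lee et al. (2020) prove uniform consistency for directed graphs. Solea & Dette (2022), Lee et al. (2023) and Tao et al. (2024) use penalties to exploit sparsity. These are sufficient conditions and upper bounds. To our knowledge, neither the optimal rates nor the largest admissible dimension were known for the two operators.

The closest lower bounds concern the residual variance in a linear model with unknown design covariance. Verzelen & Gassiat (2018) and Kong & Valiant (2018) showed that the boundary for consistency there is $p=n^{1+o(1)}$. We borrow from this work the ideas of matching moments and of approximating an inverse covariance by a polynomial. Its lower bounds use Gaussian covariates, and so do not apply to an additive model, in which many features are functions of the same scalar variable. A factor $\exp\{-C(\log n)^{1/2}\}$ appears in the lower bound of Aronow & Lopatto (2026) for variance estimation in fixed dimension. In our problem such a factor occurs in both the lower and the upper bound.

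Our estimator combines the double cross-fitting of Newey & Robins (2018) with the familiar fact that the mean of a stochastic gradient iterate for least squares follows the population recursion (Bach & Moulines, 2013). It removes bias in much the same way as the higher-order influence functions of Liu et al. (2017). For the lower bound we construct non-Gaussian distributions, and a prior on them, under which the unknown additive functions are exactly Gaussian given the sampled conditioning variables.

Theorems 2 and 3 are the main results. The proofs are in the Supplementary material, which follows § 5.

## 2. Additive operators and model classes

### 2·1. *The two operators*

We use kernels with a known expansion.

*Assumption* 1. The kernel is $\kappa(x,x')=\sum_{k\ge1}\lambda_ke_k(x)e_k(x')$, where the $e_k$ are orthonormal under some probability measure, $|e_k|\le\sqrt2$, $1=\lambda_1\ge\lambda_2\ge\cdots>0$ and $\sum_k\lambda_k<\infty$.

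The *Sobolev kernel* of order $a>1/2$ on the circle $[0,1)$ has $e_{2k-1}(x)=\sqrt2\cos2\pi kx$, $e_{2k}(x)=\sqrt2\sin2\pi kx$ and $\lambda_k=k^{-2a}$. Operators on the reproducing kernel Hilbert space are identified with their matrices in the orthonormal basis $\{\lambda_k^{1/2}e_k\}$. We write $\Lambda={\rm diag}(\lambda_k)$, acting node by node.

Let $\Gamma$ be the covariance matrix of the array $e(X)=\{e_k(X_v):v\le p,\ k\ge1\}$. Under Assumption 2 below we can define
$$B_{WU}=\Gamma_{WW}^{-1}\Gamma_{WU},\qquad S_{UV}=\Gamma_{UV}-\Gamma_{UW}\Gamma_{WW}^{-1}\Gamma_{WV},$$
and similarly $S_{UU}$ and $S_{VV}$. Thus $S_{UV}$ is the covariance of the residuals of $e(U)$ and $e(V)$ after additive regression on $W$.

DEFINITION 1 (Lee et al., 2016). *The additive conditional covariance operator is $\Sigma_{UV|W}=\Lambda^{1/2}S_{UV}\Lambda^{1/2}$. The additive partial correlation operator is the bounded solution of $\Sigma_{UV|W}=\Sigma_{UU|W}^{1/2}\Theta_{UV|W}\Sigma_{VV|W}^{1/2}$.*

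By polar decomposition, $\Sigma_{UU|W}^{1/2}=O_US_{UU}^{1/2}\Lambda^{1/2}$ with $O_U$ unitary. Hence
$$\Theta_{UV|W}=O_US_{UU}^{-1/2}S_{UV}S_{VV}^{-1/2}O_V^*.\tag{1}$$
Trigonometric polynomials are dense in $L_2$ of any distribution on the circle, so for the Sobolev kernel $(i,j)\in\mathcal E$ exactly when $S_{UV}\ne0$.

### 2·2. *Model classes*

Fix $M\ge2$ and $R>0$, and let $p\ge3$.

*Assumption* 2. (a) $M^{-1}I\le\Gamma\le MI$. (b) Every $F=\sum_vf_v(X_v)$ satisfies $E(F-EF)^4\le M(\sum_v\|f_v\|_\infty^2)^2$.

*Assumption* 3. For $U=X_i$, $W=X_{-(i,j)}$ and all $i\ne j$, $\|\Lambda^{-1/2}B_{WU}\Lambda^{1/2}\|_{\rm HS}\le R$.

*Assumption* 4. For $U=X_i$, $W=X_{-(i,j)}$ or $X_{-i}$, and all $i\ne j$, $\|\Lambda^{-1/2}B_{WU}\|_{\rm HS}\le R$.

Assumption 2(a) is the additive analogue of the eigenvalue condition of Bickel & Levina (2008). For the Sobolev kernel, Assumption 2 holds for example when $X$ consists of independent blocks, of any sizes, whose densities lie between two positive constants.

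The operator $T_{WU}=\Lambda^{-1/2}B_{WU}\Lambda^{1/2}$ solves $\Sigma_{WU}=\Sigma_{WW}T_{WU}$. Assumption 3 is therefore the smoothness condition of Lee et al. (2016, Assumption 4), made uniform over pairs. Our Assumption 4 is stronger, and makes $\Theta_{UV|W}$ Hilbert–Schmidt. We do not bound the degrees, and we do not assume that conditional expectations are additive.

DEFINITION 2. *The class $\mathcal P_\Sigma$ consists of the distributions satisfying Assumptions 2 and 3. Its subclass $\mathcal P_\Theta$ consists of those satisfying Assumptions 2 and 4.*

### 2·3. *Other notation*

The letter $O$ stands for either $\Sigma$ or $\Theta$. Positive constants $c$ and $C$ may change between occurrences. They depend only on the kernel, $M$, $R$ and, where it appears, a fixed $\zeta\in(0,1)$. We write $\asymp$ for equality up to such constants. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_s$ the $L_s$ norm, and $|\beta|=\|\Lambda^{-1/2}\beta\|$ the kernel norm of a coefficient array.

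## 3. Estimators

### 3·1. *The ridge estimator*

Lee et al. (2016) use sample covariance operators to form
$$\hat\Sigma^{(\epsilon)}_{UV|W}=\hat\Sigma_{UV}-\hat\Sigma_{UW}(\hat\Sigma_{WW}+\epsilon I)^{-1}\hat\Sigma_{WV}.$$
The following elementary benchmark shows that this estimator tolerates growing $p$, but loses the rate $n^{-1/2}$ beyond $n^{1/2}$ nodes. Part (i) does not use Assumptions 1 and 2.

PROPOSITION 1. (i) *Let $\kappa$ be bounded, and suppose that $\Sigma_{WU}=\Sigma_{WW}T_{WU}$ with $\|T_{WU}\|_{\rm HS}\le R$ for all pairs. If $\epsilon=(p\log p/n)^{1/2}\le1$, then $\max_{i\ne j}\|\hat\Sigma^{(\epsilon)}_{UV|W}-\Sigma_{UV|W}\|_{\rm HS}=O_{\rm p}(\epsilon)$.*

(ii) *Let $\kappa$ be a Sobolev kernel, $p/n\to0$ and $p/n^{1/2}\to\infty$. For every deterministic sequence $\epsilon_n>0$ there are distributions in $\mathcal P_\Theta$ under which the error exceeds $cp/n$ with probability tending to one.*

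### 3·2. *A cross-fitted gradient estimator*

The differences $\xi^s=\{e(X^{2s})-e(X^{2s-1})\}/\sqrt2$ are independent, with mean zero, covariance $\Gamma$ and entries bounded by 2. Let $z$ be the part of $\xi$ belonging to $W$, and let $y$ be one entry belonging to $U$ or $V$. Let $P_K$ keep the coordinates with $k\le K$ at each node. Set
$$t_0=\lceil M^2\log n\rceil,\qquad n_b=\lfloor n/(12t_0)\rfloor,\qquad K=\lfloor n/(p\log^2n)\rfloor,$$
where $K=0$ is allowed. Choose integers $0\le m\le t_0$ and $K'\ge K$. Put $K_t=K$ for $t\le t_0$ and $K_t=K'$ afterwards. Starting from $\beta_0=0$, compute
$$\beta_t=\beta_{t-1}+M^{-1}P_{K_t}E_{(t)}\{z(y-z^{\rm T}\beta_{t-1})\}\qquad(t=1,\ldots,t_0+m),\tag{2}$$
where $E_{(t)}$ averages over a fresh batch of $n_b$ differences.

Run (2) twice, on disjoint data. Let $\hat\beta$ be the output of the first run when $y$ is the $k$th entry for $U$. Let $\hat\beta'$ be the output of the second run for the $l$th entry $y'$ for $V$. At least $n/6-1$ differences remain unused. Averaging over them, define
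$$(\hat S_{UV})_{kl}=E_{\rm rest}\{(y-z^{\rm T}\hat\beta)(y'-z^{\rm T}\hat\beta')\},\qquad\hat\Sigma_{UV|W}=\Lambda^{1/2}\hat S_{UV}\Lambda^{1/2}.$$
Define $\hat\Sigma_{UU|W}$ and $\hat\Sigma_{VV|W}$ in the same way, and symmetrize them. Following Lee et al. (2016), for $0<\delta\le1$ let
$$\hat\Theta_{UV|W}=(\hat\Sigma_{UU|W}+\delta I)^{-1/2}\hat\Sigma_{UV|W}(\hat\Sigma_{VV|W}+\delta I)^{-1/2}.$$
We set this to zero if either operator in parentheses is not positive definite.

### 3·3. *Computation*

The residuals are linear in the responses, with coefficients that depend only on the sample of $W$. Thus $\hat\Sigma_{UV|W}$ is a finite combination of the operators $\kappa(\cdot,U^s)\otimes\kappa(\cdot,V^t)$. Both estimators and their norms can be computed from Gram matrices in time polynomial in $n$, $p$ and $K'$.

## 4. Consistency and optimal convergence rates

We begin with a finite-sample bound. Let $\rho=1-M^{-2}$ and
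$$L=\max\Big(1,\frac{pK'\log^2n}{n}\Big),\qquad\omega=\rho^{2m}\lambda_{K+1}+\lambda_{K'+1},\qquad d(\delta)=\sum_k\frac{\lambda_k}{\lambda_k+\delta}.$$

THEOREM 1. *Under Assumption 1 there are constants $C\ge2$ and $n_0$ such that, with $\nu=n^{-1/2}(CL)^{m+2}$, each of the following holds with probability at least $3/4$, for all $n\ge n_0$, all $p$ and each pair.*

(i) *On $\mathcal P_\Sigma$, $\|\hat\Sigma_{UV|W}-\Sigma_{UV|W}\|_{\rm HS}\le C(\omega+\nu)$.*

(ii) *On $\mathcal P_\Theta$, if $\omega+d(\delta)\nu\le1/C$, then $\|\hat\Theta_{UV|W}-\Theta_{UV|W}\|_{\rm HS}\le C\{\omega+d(\delta)\nu+\delta^{1/2}\}$.*

With $m=0$ and $K'=K$, the first bound is $C(n^{-1/2}+\lambda_{K+1})$. The last $m$ steps of (2) may use more features than there are observations. Each of them inflates the variance but reduces the bias geometrically.

Let $\mathcal R_O(n,p)$ be the infimum of those $r$ for which some estimator of $O_{UV|W}$ has Hilbert–Schmidt error at most $r$ with probability at least $3/4$, throughout $\mathcal P_O$. Put
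$$r_\Sigma=n^{-1/2},\qquad\alpha_\Sigma=1-\frac1{4a},\qquad r_\Theta=n^{-a/(2a+2)},\qquad\alpha_\Theta=1-\frac1{4a+4}.$$

THEOREM 2. *Let $\kappa$ be the Sobolev kernel of order $a>1/2$, let $R>0$, and let $M$ exceed a sufficiently large absolute constant. The following hold for $O=\Sigma$ and $O=\Theta$.*

(i) *If $p\le n^{\alpha_O}/\log^2n$ and $n$ is large, then $\mathcal R_O(n,p)\asymp r_O$.*

(ii) *If $n^{\alpha_O+\zeta}\le p\le n$ and $n$ is large, then*
$$(p/n)^{2a}e^{-C\sqrt{\log n}}\le\mathcal R_O(n,p)\le(p/n)^{2a}e^{-c\sqrt{\log n}}.\tag{3}$$

(iii) *Along a sequence $p=p_n$, $\mathcal R_O(n,p)\to0$ if and only if $\limsup\log p/\log n\le1$.*

*The estimators of § 3·2 attain all the upper bounds.*

For $a=2$, the covariance operator is estimable at rate $n^{-1/2}$ with nearly $n^{7/8}$ nodes, and the partial correlation operator at rate $n^{-1/3}$ with nearly $n^{11/12}$ nodes. Between the ranges in (i) and (ii), the proofs give the rate $r_O+(p/n)^{2a}$ up to a factor $n^{o(1)}$.

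We turn to the graph. A dense graph may have many very weak edges, so we do not impose a minimum edge strength. Say that $\hat{\mathcal E}$ *has resolution* $\tau$ if
$$\{(i,j):\|O_{X_iX_j|X_{-(i,j)}}\|_{\rm HS}\ge\tau\}\subseteq\hat{\mathcal E}\subseteq\mathcal E.$$
This gives $\hat{\mathcal E}=\mathcal E$ whenever all edges have strength at least $\tau$. Let $\tau_O(n,p)$ be the infimum of the resolutions attainable with probability at least $3/4$ throughout $\mathcal P_O$.

Our graph estimator uses the median device of Nemirovsky & Yudin (1983). Split the sample into $J=\lceil8\log(p^2n)\rceil$ groups of size $\lfloor n/J\rfloor$. Keep a pair when the median of its $J$ estimated norms exceeds the bound of Theorem 1 for that sample size.

THEOREM 3. *Under the conditions of Theorem 2, the following hold.*

(i) *If $n^\zeta\le p\le n^{\alpha_\Sigma-\zeta}$ and $n$ is large, then $\tau_\Sigma(n,p)\asymp(\log n/n)^{1/2}$.*

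(ii) *If $n^{\alpha_O+\zeta}\le p\le n$ and $n$ is large, then $\tau_O(n,p)$ satisfies both bounds in (3).*

(iii) *Along a sequence $p=p_n$, $\tau_O(n,p)\to0$ if and only if $\limsup\log p/\log n\le1$.*

*The thresholded median attains the upper bounds with probability at least $1-1/n$.*

The lower bounds in parts (ii) and (iii) of both theorems come from one construction.

PROPOSITION 2. *Under the conditions of Theorem 2, suppose that either*

(A) *$n^{\alpha_\Sigma}\le p\le n$ and $\tau=(p/n)^{2a}e^{-C\sqrt{\log n}}$, or*

(B) *$p\ge n^{1+\zeta}$ and $\tau=c$.*

*For large $n$ there are two priors on $\mathcal P_\Theta$ with the following properties. Under the first, $S_{UV}=0$. Under the second, both operators have Hilbert–Schmidt norm at least $\tau$. The total variation distance between the two resulting laws of the sample tends to zero, uniformly in $p$.*

## 5. Concluding remarks

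The consistency conjectured by Lee et al. (2016) holds without sparsity up to $n^{1+o(1)}$ nodes, for a suitable estimator, and no estimator extends it further.

Theorems 1–3 use conditions on the kernel and the distribution that the fixed-dimensional theory does not need, and the tuning uses the constants of the class. We have not matched $c$ and $C$ in (3), nor found $\tau_\Theta$ below the critical dimension. The distributions in Proposition 2 may have weak edges among the conditioning nodes. Theorem 3 therefore does not rule out larger $p$ when the graph is known to be sparse or to have only strong edges.

## Supplementary material

### S1. *Proof of Proposition 1*

Let $\phi_U,\phi_V,\phi_W$ be the centred kernel features, and put $r_U=\phi_U-T_{WU}^*\phi_W$ and $r_V=\phi_V-T_{WV}^*\phi_W$. These residuals are uncorrelated with $\phi_W$, and $\Sigma_{UV|W}=E(r_U\otimes r_V)$. Let $Z_U$, $Z_V$ and $\hat\Sigma_r$ be the sample covariance operators of $(\phi_W,r_U)$, $(\phi_W,r_V)$ and $(r_U,r_V)$. With $G=(\hat\Sigma_{WW}+\epsilon I)^{-1}$, substitution gives
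$$\hat\Sigma^{(\epsilon)}_{UV|W}=\hat\Sigma_r+\epsilon T_{WU}^*\hat\Sigma_{WW}GT_{WV}+\epsilon T_{WU}^*GZ_V+\epsilon Z_U^*GT_{WV}-Z_U^*GZ_V.\tag{4}$$

(i) We have $\|\phi_W\|^2+\|r_U\|^2\le Cp$ and $E\|r_U\|^2\le C$. Hence $\phi_W$, $r_U$, $\phi_W\otimes r_U$ and $r_U\otimes r_V$ all have norm and second moment at most $Cp$. By Bernstein's inequality in Hilbert space (Pinelis, 1994), the sample mean of such a variable deviates by at most $C\{(pt/n)^{1/2}+pt/n\}$ with probability at least $1-2e^{-t}$. A union bound shows that $Z_U$, $Z_V$ and $\hat\Sigma_r-\Sigma_{UV|W}$ are $O_{\rm p}(\epsilon)$ uniformly over pairs. Now use $\|\hat\Sigma_{WW}G\|\le1$ and $\|\epsilon G\|\le1$ in (4).

(ii) Let $t>0$ be a small constant. The two densities below belong to $\mathcal P_\Theta$ by Lemma 1 in § S4.

If $\epsilon\le1$, take the density $1+te_1(u)e_1(v)$. Given the sample of $W$, the $(1,1)$ entry of the estimator is $n^{-1}$ times a bilinear form in $\{e_1(U^s)\}$ and $\{e_1(V^s)\}$, whose matrix has norm at most one. Its variance is $O(1/n)$ and its mean is $t\{n-1-{\rm tr}(\hat\Sigma_{WW}G)\}/n$, while the true entry is $t$. The sample covariance matrix of the $p-2$ variables $e_1(W_v)$ is at squared Hilbert–Schmidt distance $O_{\rm p}(p^2/n)=o_{\rm p}(p)$ from $I$. By interlacing, $\hat\Sigma_{WW}$ has at least $p-o_{\rm p}(p)$ eigenvalues above $1/2$. The trace therefore exceeds $p/4$ with probability tending to one.

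If $\epsilon>1$, take the density $1+te_1(w_1)\{e_1(u)+e_1(v)\}$, and let $f(w)=e_1(w_1)$. By (4), the $(1,1)$ entry of the error is at least $t^2\langle f,\hat\Sigma_{WW}(\hat\Sigma_{WW}+I)^{-1}f\rangle-o_{\rm p}(1)$. This tends to $t^2/2$, because $\|\hat\Sigma_{WW}f-f\|^2=O_{\rm p}(p/n)$. ∎

### S2. *Proof of Theorem 1*

Fix a response $y$. Let $\beta=\Gamma_{WW}^{-1}E(zy)$ and $B=1+|\beta|^2$. Write $\bar\beta_t=E\beta_t$, $\Omega_t={\rm cov}(\beta_t)$ and $v_t=\|\Omega_t\|_{\rm HS}$.

*Step* 1: *the mean.* Let $\beta^K$ be the population least squares coefficient on the range of $P_K$. Its optimality and Assumption 2(a) give
$$\|\beta^K-\beta\|\le M\|P_K\beta-\beta\|\le M\lambda_{K+1}^{1/2}|\beta|.$$
Since each batch is fresh,
$$\bar\beta_t-\beta^{K_t}=(I-M^{-1}P_{K_t}\Gamma_{WW}P_{K_t})(\bar\beta_{t-1}-\beta^{K_t}).$$
The operator here has norm at most $\rho$ on the range of $P_{K_t}$, and $\rho^{t_0}\le1/n$. Therefore
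$$\begin{aligned}\|\bar\beta_t-\beta\|&\le C(\rho^t+\lambda_{K+1}^{1/2})|\beta|&&(t\le t_0),\\ \|\bar\beta_{t_0+s}-\beta\|&\le C(n^{-1}+\rho^s\lambda_{K+1}^{1/2}+\lambda_{K'+1}^{1/2})|\beta|&&(0\le s\le m).\end{aligned}\tag{5}$$

By Assumption 2(b) and the Cauchy–Schwarz inequality, $\|z^{\rm T}x\|_4\le C|x|$ for every array $x$, and $\|z^{\rm T}x\|_4\le Ck^{1/2}\|x\|$ if $x=P_kx$. Apply these to $P_{K_t}\beta$ and $P_{K_t}(\bar\beta_t-\beta)$, respectively. Since $k\lambda_k\le C$ and $K'\le L(K+1)$, the residual $\varepsilon_t=y-z^{\rm T}\bar\beta_t$ satisfies
$$\|\varepsilon_t\|_4^2\le CB(1+K\rho^{2t})\quad(t\le t_0),\qquad\|\varepsilon_t\|_4^2\le CBL\quad(t\ge t_0).\tag{6}$$

*Step* 2: *the covariance.* For a symmetric matrix $Q=P_kQP_k$,
$$E(z^{\rm T}Qz)^2\le E(\|P_kz\|^2\|Qz\|^2)\le4Mpk\|Q\|_{\rm HS}^2.\tag{7}$$
By duality, $\|E(hP_kzz^{\rm T}P_k)\|_{\rm HS}\le(4Mpk)^{1/2}\|h\|_2$ for any random variable $h$.

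Condition on $\beta_{t-1}$. The covariance of the conditional mean of $\beta_t$ has Hilbert–Schmidt norm at most $\rho^2v_{t-1}$. The expected conditional covariance is at most
$$n_b^{-1}E\{(\varepsilon_{t-1}^2+z^{\rm T}\Omega_{t-1}z)P_{K_t}zz^{\rm T}P_{K_t}\}$$
in the positive semidefinite order. Thus
$$v_t\le(\rho^2+CpK_t/n_b)v_{t-1}+Cn_b^{-1}(pK_t)^{1/2}\|\varepsilon_{t-1}\|_4^2.$$

For $t\le t_0$ we have $pK/n_b\le C/\log n$, so the first coefficient is at most $\rho$ for large $n$. Also $(pK)^{1/2}/n_b\le Cn^{-1/2}$. Summing and using (6),
$$v_{t_0}\le CBn^{-1/2}(1+K\rho^{t_0})\le CBn^{-1/2}.$$
For $t>t_0$ the recursion gives $v_t\le CLv_{t-1}+CBL^{3/2}n^{-1/2}$. Hence the final value $v=v_{t_0+m}$ satisfies
$$v\le Bn^{-1/2}(CL)^{m+1}.\tag{8}$$

*Step* 3: *one entry.* Primes refer to the second run, and we drop the index $t_0+m$. Given both runs, $\hat S_{kl}$ has mean $S_{kl}+(\hat\beta-\beta)^{\rm T}\Gamma_{WW}(\hat\beta'-\beta')$. Let $Q=E\{(\hat\beta-\beta)(\hat\beta-\beta)^{\rm T}\}$. By independence of the runs, the second term has second moment
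$${\rm tr}(\Gamma_{WW}Q\Gamma_{WW}Q')\le M^2(\|\bar\beta-\beta\|^2+v)(\|\bar\beta'-\beta'\|^2+v').$$
By independence, (6), (7) and $pK'\le nL$, the expected conditional variance is at most
$$Cn^{-1}E\{(\varepsilon^2+z^{\rm T}\Omega z)(\varepsilon'^2+z^{\rm T}\Omega'z)\}\le Cn^{-1}\{BL+(nL)^{1/2}v\}\{B'L+(nL)^{1/2}v'\}.$$
With (5) and (8), this gives
$$E(\hat S_{kl}-S_{kl})^2\le Ch_kh_l',\qquad h_k=|\beta|^2\omega+(1+|\beta|^2)\nu,\tag{9}$$
where $\beta$ is the $k$th column of $B_{WU}$. The same bound holds for the blocks $UU$ and $VV$.

Assumption 3 gives $\sum_k\lambda_kh_k\le C(\omega+\nu)$. Summing (9) with weights $\lambda_k\lambda_l$ and applying Markov's inequality proves (i).

*Step* 4: *normalization.* Put $A_U=(\Sigma_{UU|W}+\delta I)^{1/2}$, and define $A_V$, $\hat A_U$ and $\hat A_V$ accordingly. Let $\eta$ be the largest of $\|A_U^{-1}(\hat\Sigma_{UV|W}-\Sigma_{UV|W})A_V^{-1}\|_{\rm HS}$ and its analogues for $UU$ and $VV$. We have $A_U^2\ge(\Lambda+\delta I)/M$, and Assumption 4 gives
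$$\sum_k\frac{\lambda_kh_k}{\lambda_k+\delta}\le C\{\omega+d(\delta)\nu\}.$$
By (9), $\eta\le C\{\omega+d(\delta)\nu\}$ with probability at least $3/4$. On this event $\eta\le1/2$, provided the constant in the theorem is large enough.

It follows that $\hat A_U^2\ge A_U^2/2$, so $\|\hat A_U^{-1}A_U\|\le\sqrt2$. Moreover,
$$\|\hat A_U^{-1}A_U-I\|_{\rm HS}\le\|\hat A_U^{-1}(A_U^2-\hat A_U^2)A_U^{-1}\|_{\rm HS}\le\sqrt2\,\eta.$$
For the first inequality, compare entries between eigenvectors of $\hat A_U$ and $A_U$ with eigenvalues $s$ and $t$. The entry on the right is $(s+t)/t$ times the entry on the left. With $\Theta_\delta=A_U^{-1}\Sigma_{UV|W}A_V^{-1}$, which has operator norm at most one, we obtain $\|\hat\Theta_{UV|W}-\Theta_\delta\|_{\rm HS}\le6\eta$.

It remains to bound the bias. By block elimination, $S_{UU}^{-1}S_{UV}$ is the $U$ block of the coefficient in the regression of $e(V)$ on $e(X_{-j})$. So (1) and Assumption 4 give
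$$\Theta_{UV|W}=\Sigma_{UU|W}^{1/2}\Xi,\qquad\Xi=\Lambda^{-1/2}S_{UU}^{-1}S_{UV}S_{VV}^{-1/2}O_V^*,\qquad\|\Xi\|_{\rm HS}\le M^{1/2}R.$$
A symmetric factorization holds on the right. Now $\Theta_\delta=Q_U\Theta_{UV|W}Q_V$, where $Q_U=A_U^{-1}\Sigma_{UU|W}^{1/2}$ is a contraction and $\|(I-Q_U)\Sigma_{UU|W}^{1/2}\|\le\delta^{1/2}$. Hence $\|\Theta_\delta-\Theta_{UV|W}\|_{\rm HS}\le2R(M\delta)^{1/2}$, which proves (ii). ∎

### S3. *Upper bounds in Theorems 2 and 3*

Take $\delta=n^{-a/(a+1)}$. Since $d(\delta)\le C\delta^{-1/(2a)}$, both $\delta^{1/2}$ and $d(\delta)n^{-1/2}$ are $O(r_\Theta)$.

For Theorem 2(i), take $m=0$ and $K'=K$. Then $L=1$ and $\omega\le2(p\log^2n/n)^{2a}\le2r_O$.

For (ii), take $K'=\lceil(n/p)e^{\sqrt{\log n}}\rceil$ and $m=\lfloor a\zeta\sqrt{\log n}\rfloor$. Then $(CL)^{m+2}\le n^{a\zeta+o(1)}$, whereas $r_O\le(p/n)^{2a}n^{-2a\zeta}$. Also
$$\omega\le(p/n)^{2a}\big(\rho^{2m}\log^{4a}n+e^{-2a\sqrt{\log n}}\big).$$
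This proves the upper bound in (3), in fact for $p$ up to $n\log^2n$.

For (iii), take $K'=\max(K,\lceil\log n\rceil)$, so that $L=n^{o(1)}$. Let $m\to\infty$ with $m\log(CL)=o(\log n)$. Then $\omega\to0$ and $\nu=n^{-1/2+o(1)}$.

For Theorem 3, let $r$ be the error bound for one group. By Hoeffding's inequality, a given median differs from the true norm by more than $r$ with probability at most $e^{-J/8}\le1/(p^2n)$. Thresholding at $r$ therefore has resolution $3r$ with probability at least $1-1/n$. Since $J\asymp\log n$, the stated bounds follow from those just proved. ∎

### S4. *Lower bounds in Theorems 2 and 3*

From now on $\kappa$ is the Sobolev kernel.

LEMMA 1. *Suppose that $\Gamma-I$ has operator norm at most $1/2$ for both $\|\cdot\|$ and $|\cdot|$, and that $\sum_{j\ne i}\|\Lambda^{-1/2}\Gamma_{ji}\|_{\rm HS}^2\le R^2/4$ for all $i$. Then Assumptions 2(a) and 4 hold. Any density bounded by 2 satisfies Assumption 2(b) with an absolute constant.*

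*Proof.* By the Neumann series, every $\Gamma_{WW}^{-1}$ has operator norm at most 2 for $|\cdot|$, which gives the first claim. For the second, let $\sum_v\|f_v\|_\infty^2\le1$ and $F_0=F-\int F$. Hoeffding's lemma gives $\int e^{\pm F_0}\le e^{1/2}$, and $x^4\le24\cosh x$. ∎

We use the two-point method, Fano's inequality and the Varshamov–Gilbert bound in their standard forms (Tsybakov, 2009, Ch. 2).

For small $t>0$, the density $1+te_1(x_i)e_1(x_j)$ lies in $\mathcal P_\Theta$. It has a single edge, with $\|\Sigma_{UV|W}\|_{\rm HS}=t$, and its Kullback–Leibler divergence from the uniform density is at most $t^2$. The two-point method with $t=cn^{-1/2}$ gives $\mathcal R_\Sigma\ge cr_\Sigma$. Fano's inequality over all pairs, with $t=c(\log p/n)^{1/2}$, gives the lower bound in Theorem 3(i).

Next let $\varphi\ne0$ be smooth, compactly supported in $(0,1)$ and of integral zero. With $k_0=\lceil n^{1/(2a+2)}\rceil$, consider the densities $1+f(u,v)$, where
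$$f(u,v)=ck_0^{-a}\sum_{0\le k,l<k_0}\pm\varphi(k_0u-k)\varphi(k_0v-l).$$
The Sobolev norm of order $a$ of $f$ is $O(c)$, so Lemma 1 applies for small $c$. Here $S_{UU}=S_{VV}=I$, and $\Theta_{UV|W}$ is the matrix of Fourier coefficients of $f$. There are at least $2^{k_0^2/8}$ sign patterns at mutual $L_2$ distance of order $k_0^{-a}$. The sample divergences from the uniform law are $O(c^2nk_0^{-2a})=O(c^2k_0^2)$. Fano's inequality gives $\mathcal R_\Theta\ge cr_\Theta$.

Finally, take $\tau$ as in Proposition 2. An estimator with error at most $\tau/3$, or a graph estimator with resolution $\tau$, that succeeds with probability $3/4$ would test the two priors with total error at most $1/2$. This contradicts the proposition, and so proves the lower bounds in parts (ii) and (iii) of both theorems. In (iii) we pass to a subsequence on which $p\ge n^{1+\zeta}$. ∎

### S5. *Proof of Proposition 2*

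*Step* 1: *parameters.* The symbols $K$ and $m$ are now redefined. In case (A), take
$$q=p-2,\qquad m=\lceil\sqrt{\log n}\rceil,\qquad K=2\lceil ne^{4m}/q\rceil,\qquad\ell=\log n.$$
In case (B), take $q=\lfloor n^{1+\zeta}\rfloor-2$, $m=\lceil2/\zeta\rceil$ and $K=2$, and let $\ell$ be a sufficiently large constant. The vector $W$ will have $q$ components. Any further nodes are independent and uniform. They affect only the absolute constant in Assumption 2(b), and we ignore them.

Put $D=qK$ and $\sigma=q^{-1/2}\log n$. We write $O^*$ for bounds that hold up to a uniform factor $n^{o(1)}$. In case (A), $K^a\le n^{1/4+o(1)}$ and $\alpha_\Sigma>1/2$. Thus in both cases
$$e^m=O^*(1),\qquad q\sigma^2=O^*(1),\qquad\sigma K^a\le n^{-c},\qquad K\le n^{1/2}.\tag{10}$$

Let $\theta=2^{-a-3}$, $\theta_r=\theta r/m$ and $\Delta={\rm diag}(\theta_1,\ldots,\theta_m)$. Partial fractions give
$$\sum_{r=1}^m\frac{c_rx}{1+\theta_rx}=1-\frac{(1-x)^m}{\prod_r(1+\theta_rx)},\qquad c_r=\frac{(1+\theta_r)^m}{\prod_{s\ne r}(\theta_r-\theta_s)}.\tag{11}$$
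Differentiating at zero shows that $\sum_rc_r\ge1$. Also
$$\sum_r|c_r|\le\frac{2^m(2m/\theta)^{m-1}}{(m-1)!}\le(4e/\theta)^m.$$
Define
$$s_*=(2K)^{-2a}\Big/\sum_r|c_r|,\qquad b_r=(s_*|c_r|)^{1/2},\qquad b_r'={\rm sign}(c_r)b_r.$$
Then $\|b\|=\|b'\|=(2K)^{-a}$ and $K^{-2a}C^{-m}\le s_*\le1/4$.

*Step* 2: *the distributions.* Let $\gamma$ be a $D\times m$ matrix with rows $\gamma_{ik}^{\rm T}$, for $i\le q$ and $K<k\le2K$, extended by zero to other $k$. Define
$$g_i(x_i)=\sum_k\gamma_{ik}e_k(x_i),\qquad g(x)=\sum_ig_i(x_i),\qquad w(y)=\exp(-y^{\rm T}\Delta y/2).$$
Let $W$ have density $w\{g(x)\}/Z$, where $Z=Z(\gamma)=\int w(g)$. Under the uniform law, $g$ has mean zero and covariance $C_\gamma=\gamma^{\rm T}\gamma$. Let
$$\mathcal A=\{\gamma:C_\gamma\le2I,\ \max_i\sup_x\|g_i(x)\|\le\sigma\}.$$
On $\mathcal A$, Jensen's inequality gives $Z\ge e^{-m}$.

Let $(N_1,N_2)$ be a Gaussian pair with standard margins, independent of $W$. Define latent variables
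$$Y_1=b^{\rm T}g(W)+N_1,\qquad Y_2=\pm b'^{\rm T}g(W)+N_2.$$
Under hypothesis 0 the sign is plus and ${\rm cov}(N_1,N_2)=0$. Under hypothesis 1 the sign is minus and ${\rm cov}(N_1,N_2)=2s_*$.

Put $\psi(y)=\ell^{-2}\max\{-\ell,\min(y,\ell)\}$. For $\gamma\in\mathcal A$, let $s_0(\gamma)$ and $s_1(\gamma)$ be the covariances, under the two hypotheses, of the residuals of $\psi(Y_1)$ and $\psi(Y_2)$ after additive regression on $W$. Set $s_0=0$ outside $\mathcal A$. Under both hypotheses, give $(U,V)$ the conditional density
$$\{1+\psi(Y_1)e_1(u)\}\{1+\psi(Y_2)e_1(v)\}-s_0(\gamma)e_1(u)e_1(v)\tag{12}$$
given $(W,Y_1,Y_2)$. Since $|\psi|\le1/\ell$ and $|s_0|\le\ell^{-2}$, this density is at least $1/2$.

Let $\gamma\in\mathcal A$. Only the $(1,1)$ entry of $S_{UV}$ can be nonzero. It equals zero under hypothesis 0 and $s_1-s_0$ under hypothesis 1.

Under the uniform law, $b^{\rm T}g$ is a sum of independent centred terms bounded by one, with total variance at most 2. Hence $Ee^{6|Y_1|}\le C/Z\le Ce^m$, and so $\|Y_1-\ell^2\psi(Y_1)\|_2\le Ce^{m/2-3\ell}$. The same holds for $Y_2$. The additive residuals of $Y_1$ and $Y_2$ are $N_1$ and $N_2$, and taking residuals is an $L_2$ contraction. Therefore
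$$|\ell^4s_0|+|\ell^4s_1-2s_*|\le Ce^{m/2-3\ell}\le s_*,\tag{13}$$
and $s_1-s_0\ge s_*\ell^{-4}$. Steps 3 and 4 show that $\|\Gamma-I\|\le1/2$. By (1), both operators then have norm at least $(2/3)s_*\ell^{-4}\ge\tau$ under hypothesis 1.

*Step* 3: *the covariance of $e(W)$.* Fix $\gamma\in\mathcal A$. The function $w$ is the characteristic function of $N(0,\Delta)$. Its derivatives of each fixed order are therefore bounded as multilinear forms, uniformly in $m$.

We use Lindeberg's replacement argument in the following form. Suppose that $F$ has bounded third derivative. Replacing a sum of $q$ independent vectors of norm at most $\sigma$ by a Gaussian vector with the same mean and covariance changes the expectation of $F$ by $O(q\sigma^3)=O^*(\sigma)$. If $F$ has bounded second derivative, its Gaussian expectation is also Lipschitz in the covariance for the trace norm.

For $N\sim N(0,C_\gamma)$,
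$$Ew(y+N)=Z_0\exp\{-y^{\rm T}(\Delta^{-1}+C_\gamma)^{-1}y/2\},\qquad Z_0=Ew(N).\tag{14}$$
Applying the replacement argument to $w$ and its directional derivatives gives
$$Z=Z_0+O^*(\sigma),\qquad Z^{-1}\!\int\nabla w(g)=O^*(\sigma),\qquad\|H\|\le\theta+o(1),\tag{15}$$
where $H=Z^{-1}\int\nabla^2w(g)$.

Say that a periodic function of one or two variables has *size* $\eta$ if its partial derivatives of each order $s=0,\ldots,\lceil a\rceil$ are $O^*(\eta K^s)$. By Parseval's identity and interpolation, its Sobolev norm of order $a$ is then $O^*(\eta K^a)$. Sizes multiply under products and are preserved by centring in either variable. Bernstein's inequality for trigonometric polynomials shows that $g_i$ has size $\sigma$.

The density of $W_i$ is $f_i=F_i(g_i)$, where $F_i(y)=Z^{-1}\int w(y+g-g_i)$. The derivatives of $F_i$ are $O^*(1)$, and $\nabla F_i(0)=O^*(\sigma)$ by (15). Taylor's formula with integral remainder, together with $\int f_i=1$, shows that $f_i-1$ has size $\sigma^2$.

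Similarly, the density of $(W_i,W_j)$ is $f_{ij}=F(g_i+g_j)$, where $F(y)=Z^{-1}\int w(y+g-g_i-g_j)$ and $\nabla^2F(0)=H+O^*(\sigma)$. We have
$$f_{ij}=F(g_i)+F(g_j)-F(0)+\int_0^1\!\!\int_0^1g_i^{\rm T}\nabla^2F(sg_i+tg_j)g_j\,ds\,dt.$$
Centring in both variables shows that $f_{ij}-f_i-f_j+1-g_i^{\rm T}Hg_j$ has size $\sigma^3$. Subtracting $(f_i-1)(f_j-1)$, so does $f_{ij}-f_if_j-g_i^{\rm T}Hg_j$.

Write $\Gamma_{WW}=I+\gamma H\gamma^{\rm T}+\Upsilon$. We have just shown that $\|\Lambda^{-1/2}\Upsilon_{ji}\|_{\rm HS}=O^*(\sigma^3K^a)$ for $i\ne j$. These blocks together have operator norm $O^*(q\sigma^3K^a)$, for both $\|\cdot\|$ and $|\cdot|$.

The block $\Gamma_{ii}-I$ has entries $\int e_ke_l(f_i-1)-\int e_kf_i\int e_lf_i$. The Sobolev space of order $a>1/2$ on the circle is an algebra, so both operator norms of this block are $O^*(\sigma^2K^a)$. The diagonal blocks of $\gamma H\gamma^{\rm T}$ have both norms $O(\sigma^2)$. Altogether, in both norms,
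$$\Gamma_{WW}=I+\gamma H\gamma^{\rm T}+O^*(\sigma K^a).\tag{16}$$

Since $\gamma$ is supported on $K<k\le2K$, both norms of $\gamma H\gamma^{\rm T}$ are at most $2^{a+1}\|H\|\le1/4+o(1)$. Within $W$, the sums in Lemma 1 are $O^*(q\sigma^4K^{2a})=o(1)$, by (10).

*Step* 4: *membership of $\mathcal P_\Theta$.* The density of $U$ is $1+e_1(u)E\psi(Y_1)$, so $\Gamma_{UU}-I=O(1/\ell)$ in both norms. The block $\Gamma_{UV}$ has only its $(1,1)$ entry, which is $O(\ell^{-2})$.

Only the first column of $\Gamma_{WU}$ can be nonzero. It equals ${\rm cov}\{e(W),\bar\psi(b^{\rm T}g)\}$, where $\bar\psi(s)=E\psi(s+N_1)$. The function $\bar\psi$ has bounded derivatives of all orders and Lipschitz constant at most $\ell^{-2}$.

Put $\tilde w(y)=\{\bar\psi(b^{\rm T}y)-E\psi(Y_1)\}w(y)$. The part of the column at node $i$ consists of the Fourier coefficients of $\tilde F_i(g_i)$, where $\tilde F_i(y)=Z^{-1}\int\tilde w(y+g-g_i)$. By Taylor's formula, $\tilde F_i(g_i)$ is a constant, plus $h^{\rm T}g_i$, plus a function of size $\sigma^2$. Here
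$$h=Z^{-1}\!\int\nabla\tilde w(g)=bE\bar\psi'(b^{\rm T}g)-\Delta\,{\rm cov}\{g,\bar\psi(b^{\rm T}g)\}.$$
By (16), ${\rm cov}\{g(W)\}=\gamma^{\rm T}\Gamma_{WW}\gamma\le3I$, so $\|h\|\le C\|b\|\ell^{-2}$. Hence, in the norm $|\cdot|$,
$$\text{the first column of }\Gamma_{WU}\text{ is }\gamma h+O^*(\sigma K^a),\qquad|\gamma h|\le C\ell^{-2}.\tag{17}$$
The same statements hold for $V$, with a vector $h'$. For large $\ell$ and $n$, Lemma 1 now gives Assumptions 2(a) and 4.

For Assumption 2(b), let $F=\sum_{i\le q}u_i(x_i)$ with $\sum_i\|u_i\|_\infty^2\le1$, and put $F_0=F-\int F$. The density proportional to $e^{\pm F_0}$ is a product whose $i$th factor is $1+O(\|u_i\|_\infty)$. Under it, the covariance of $g$ differs from $C_\gamma$ by at most $C\sigma^2\sum_i\|u_i\|_\infty=O^*(\sigma)$ in trace norm. By Lindeberg replacement and (14), the mean of $w(g)$ under this density is at most $Z_0+O^*(\sigma)$, whatever the mean of $g$. Consequently
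$$Ee^{\pm F_0(W)}\le e^{1/2}\{Z_0+O^*(\sigma)\}/Z\le2,$$
and $EF_0(W)^4\le48$. Adding the two bounded terms for $U$ and $V$ and centring proves Assumption 2(b) with an absolute constant.

*Step* 5: *the prior.* Let $\pi_0$ make the entries of $\gamma$ independent $N(0,1/D)$. Under both hypotheses use the prior
$$\pi(d\gamma)\propto Z(\gamma)^n\pi_0(d\gamma).$$
The factor $Z^n$ cancels the normalizing constants in the likelihood of $\mathbf W=(W^1,\ldots,W^n)$. Let $\Phi$ be the $n\times D$ matrix with entries $e_k(W_i^t)$, and put $G=\Phi\Phi^{\rm T}/D$. Given $\mathbf W$, the columns of $\gamma$ are independent, and
$$\gamma_{\cdot r}\sim N\{0,(DI+\theta_r\Phi^{\rm T}\Phi)^{-1}\},\qquad\Phi\gamma_{\cdot r}\sim N\{0,G(I+\theta_rG)^{-1}\}.\tag{18}$$

We first show that $\pi(\mathcal A)\to1$. Anderson's (1955) inequality says that decreasing the covariance of a centred Gaussian vector cannot decrease the probability of a symmetric convex set. Applied to (18), it gives $\pi(\mathcal A)\ge\pi_0(\mathcal A)$.

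Under $\pi_0$, $E\|C_\gamma-I\|_{\rm HS}^2=m(m+1)/D\to0$. Since $K$ is even, $\sum_{K<k\le2K}e_k^2=K$, and each coordinate of $g_i(x)$ is $N(0,1/q)$. By Bernstein's inequality, its supremum norm is at most twice its largest absolute value on $7K$ equally spaced points. A union bound gives $\max_i\sup_x\|g_i(x)\|\le C(m\log n/q)^{1/2}\le\sigma$ with probability tending to one. Thus $\pi_0(\mathcal A)\to1$.

Next we show that, with probability tending to one,
$$\|G-I\|\le u_n=C(ne^m\log n/D)^{1/2}.\tag{19}$$
Given $\gamma\in\mathcal A$, generate $\mathbf W$ by accepting uniform proposals $x$ with probability $w\{g(x)\}$. Since $Z\ge e^{-m}$, the first $n_1=\lceil2ne^m\rceil$ proposals suffice with probability tending to one. Then $G$ is a principal submatrix of $q^{-1}\sum_iG_i$, where $G_i=\Phi_i\Phi_i^{\rm T}/K$ and $\Phi_i$ is the $n_1\times K$ feature matrix of the proposals at node $i$. The $G_i$ are independent, with $EG_i=I$ and $\|G_i\|\le n_1$.

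We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $r$, whose mean has extreme eigenvalues $\mu_-\le\mu_+$. For $0<u\le1$, its spectrum lies in $[(1-u)\mu_-,(1+u)\mu_+]$ except with probability at most $2k\exp\{-u^2\mu_-/(3r)\}$.

Applied to $\Phi_i^{\rm T}\Phi_i$, this gives $\|G_i\|\le2n_1/K$ except with probability at most $2Ke^{-n_1/(3K)}$. By (10), that probability is smaller than any power of $1/n$. Replace $G_i$ by zero on the exceptional event; this changes its mean by less than any power of $1/n$. A second application, to the truncated $G_i/q$ with $r=2n_1/D$, proves (19).

By (18), given $\mathbf W$ the $2n$ latent variables $(Y_1^t,Y_2^t)$ are centred Gaussian, with covariance at least $I/2$. The two diagonal blocks of this covariance are the same under both hypotheses. By (11), the off-diagonal block is $s_*(I-Q)$ under hypothesis 0 and $s_*(I+Q)$ under hypothesis 1, where
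$$Q=(I-G)^m\prod_r(I+\theta_rG)^{-1}.$$
The formula for Gaussian divergence and Pinsker's inequality bound the conditional total variation distance by $C\|Q\|_{\rm HS}$. On the event (19), this is at most $Cn^{1/2}u_n^m$.

In case (A), $u_n\le e^{-m}$ and $m^2\ge\log n$. In case (B), $u_n=O^*(n^{-\zeta/2})$ and $m\ge2/\zeta$ is fixed. In both cases $n^{1/2}u_n^m\to0$. The law of $\mathbf W$ is common to the two hypotheses, so the total variation distance between the two laws of the latent sample $\{(W^t,Y_1^t,Y_2^t)\}$ tends to zero.

*Step* 6: *the observed sample.* The density (12) depends on $\gamma$ through $s_0$, so one further comparison is needed. Draw $\tilde\gamma$ from (18), independently of everything else given $\mathbf W$, and generate a surrogate sample using $s_0(\tilde\gamma)$ in (12). The surrogate is obtained from the latent sample by the same Markov kernel under both hypotheses. Its two laws are therefore at distance $o(1)$.

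Since (12) is at least $1/2$, Pinsker's inequality bounds the conditional distance between the true and surrogate samples by $Cn^{1/2}|s_0(\gamma)-s_0(\tilde\gamma)|$. It remains to show that this tends to zero in probability. In case (A) it does, because (13) gives $s_0=O(n^{-2})$.

In case (B), the quantities $m$, $K$, $b$, $b'$ and $\ell$ are fixed. On $\mathcal A$, (16) and (17) give
$$s_0={\rm cov}\{\bar\psi(b^{\rm T}g),\bar\psi(b'^{\rm T}g)\}-h^{\rm T}C_\gamma(I+HC_\gamma)^{-1}h'+O^*(\sigma),$$
with $\|HC_\gamma\|\le1/2$. The covariance term, $h$, $h'$ and $H$ are polynomials in $1/Z$ and in integrals $\int F(g)$, for fixed bounded functions $F$ with bounded derivatives. By Lindeberg replacement, each such integral, including $Z$, is a Lipschitz function of $C_\gamma$ up to $O^*(\sigma)$. Hence
$$|s_0(\gamma)-s_0(\tilde\gamma)|\le C\|C_\gamma-C_{\tilde\gamma}\|+O^*(\sigma)\qquad(\gamma,\tilde\gamma\in\mathcal A).$$
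By (18), each entry of $C_\gamma$ has conditional variance at most $2/D$ given $\mathbf W$. The right side is thus $O_{\rm p}(D^{-1/2})+O^*(\sigma)=o_{\rm p}(n^{-1/2})$.

The two laws of the observed sample are therefore at total variation distance $o(1)$. Conditioning $\pi$ on $\mathcal A$ changes each by $o(1)$ and yields two priors supported on $\mathcal P_\Theta$. ∎
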